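# The Sample–Communication Trade-off in Federated Multi-Agent RL Is a Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ agents learns a joint policy in one unknown environment. Each agent has $M$ local observation histories, sees only its own reward, and has its own upload budget. We determine the minimax number of episodes needed for an $\epsilon$-optimal policy, over all interactive protocols and up to constant factors in episodes and budgets. The result holds when $\epsilon$ is polynomially small in $M$, for every budget profile above a floor that is logarithmic in $1/\epsilon$. The answer is $\Theta(M^k/\epsilon^2)$, where $k$ is the least positive integer such that $n-k$ agents can afford to upload the raw data of that many episodes. With equal budgets, it jumps from $M/\epsilon^2$ to $M^n/\epsilon^2$ once the budget falls a constant factor below the size of the raw data. Below that point, local updates, compression, client selection and learned aggregation cannot beat a single short upload by more than a constant factor.

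## 1 FEDERATED MARL

Federated multi-agent reinforcement learning (MARL) methods exchange parameters in place of experience (Chen et al., 2021; Xu et al., 2023). FMRL-LA (Zhang et al., 2024) adds learned aggregation and client selection, aiming for the coordination of centralized training at a lower communication cost. Convergence bounds for particular methods leave open whether any method can meet this aim. We study the question for a system $\Lambda=\langle G,N,(B_i)\rangle$, consisting of a game $G$, an episode budget $N$ and upload budgets $B_1\le\dots\le B_n$.

The game is an unknown decentralized partially observable Markov decision process with $n\ge2$ agents, horizon $H$ and any finite hidden state space. At each step, every agent receives one of $S\ge2$ observations and takes one of $A\ge2$ actions. We write $M=S^H$. A local policy $\pi_i$ maps the observation history of agent $i$ to an action. After an episode, agent $i$ privately sees its return $R_i\in[-1,1]$. The objectives are
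$$F_i(\pi)=\mathbb E_\pi R_i,\qquad F(\pi)=\frac1n\sum_{i=1}^nF_i(\pi).$$

A protocol proceeds by steps of two kinds: the team plays an episode, or one agent uploads a bit. The server relays all uploads to everyone for free. The public history and public randomness determine which step comes next and when to stop, so silence carries no information. An agent's actions, bits and final policy may depend arbitrarily on what it has seen and on public and private randomness. Computation is unlimited.

Every run has at most $N$ episodes and at most $B_i$ bits from agent $i$. The protocol is *$\epsilon$-accurate* if, in every game, its final joint policy satisfies
$$\Pr\big[F(\hat\pi)\ge\max_\pi F(\pi)-\epsilon\big]\ge2/3 .\tag{1}$$
Let $N^*$ be the least $N$ for which this is possible.

**Theorem 1.** There is $C=C(n,A,H)$ with the following property. For $1\le k\le n$ and $0<\epsilon<1/2$, some $\epsilon$-accurate protocol uses at most $CM^k/\epsilon^2$ episodes. Each agent sends one message, after the last episode. Agents $1,\dots,k$ send at most $CM^n\log(1/\epsilon)$ bits each, and the others at most $CM^k\log M/\epsilon^2$ bits each.

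**Theorem 2.** There are $c,M_0>0$, depending only on $n$, with the following property. Let $M\ge M_0$, $0<\epsilon\le M^{-2n-10}$ and $1\le k\le n$. If
$$B_j\le cM^{j-1}\log M/\epsilon^2\qquad\text{for }2\le j\le k,$$
then $N^*\ge cM^k/\epsilon^2$. The budgets $B_{k+1},\dots,B_n$ may be infinite.

Together the theorems give the trade-off. Put $B_{n+1}=\infty$ and
$$k(a)=\min\{k\ge1:\ B_{k+1}\ge aM^k\log M/\epsilon^2\}.$$

**Corollary 1.** If $M\ge M_0$, $\epsilon\le M^{-2n-10}$ and $B_1\ge CM^n\log(1/\epsilon)$, then
$$c\,M^{k(c)}/\epsilon^2\ \le\ N^*\ \le\ C\,M^{k(C)}/\epsilon^2 .$$
In particular, if all budgets equal $B$, then
$$N^*=\begin{cases}\Theta(M/\epsilon^2),&B\ge CM\log M/\epsilon^2,\\ \Theta(M^n/\epsilon^2),&B\le cM\log M/\epsilon^2.\end{cases}$$

The two exponents agree unless some budget is within a constant factor of its threshold. The lower bound covers agents that adapt their exploration and signal to each other through the environment. We have not optimized its range of $\epsilon$, and we make no claim of tightness at coarser accuracy.

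## 2 PROOF PRELIMINARIES

This section sets up the hard games and proves the estimates behind Theorem 2. Fix $2\le k\le n$, and put $s=\lfloor M/3\rfloor$ and $d=3s$. Constants depend only on $n$, unnumbered ones may change between lines, and $s$ is large in terms of $n$. Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{op}$ for the operator norm.

For a random sign vector $U$, let $D(U)$ be its KL divergence from the uniform law. Pinsker's inequality and the chain rule give
$$\tfrac12\|\mathbb EU\|^2\le D(U)\le\sum_t\mathbb E\big(\mathbb E[U_t\mid U_{<t}]\big)^2.\tag{2}$$

We use two published inequalities. The first is the Hanson–Wright moment bound (Rudelson & Vershynin, 2013). For uniform signs $\xi$, symmetric $Z$ with $\|Z\|_{op}\le1$, and $0\le y\le c$, it gives $\log\mathbb E e^{y(\xi^\top Z\xi-\operatorname{Tr}Z)}\le Cy^2\|Z\|^2$. Taking $y$ to be a small constant in the variational formula for KL yields, for any $U$,
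$$\mathbb E\,U^\top ZU-\operatorname{Tr}Z\le CD(U)+\tfrac12\|Z\|^2.\tag{3}$$

The second is the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986). Let $\rho$ be a seminorm on $\mathbb R^s$ and $\mathbf g$ a standard Gaussian vector. The Euclidean ball of radius $\sqrt s$ can be covered by at most
$$2\exp\big(Cs\,(\mathbb E\rho(\mathbf g))^2/t^2\big)\tag{4}$$
translates of $\{\rho\le t\}$.

Lemma 1 bounds the variance that an inner product can lose when its two arguments stay independent.

**Lemma 1.** If $U,V\in\{\pm1\}^m$ are independent, then $m-\operatorname{Var}\langle U,V\rangle\le C(D(U)+D(V))$.

*Proof.* Let $v=\mathbb EV$ and $Z_0=\mathrm{Id}-\operatorname{Cov}V$, so that $\operatorname{Tr}Z_0=\|v\|^2$. Form $Z_1$ by raising every eigenvalue of $Z_0$ below $-1$ to $-1$. Then $Z_0\preceq Z_1$, $\|Z_1\|_{op}\le1$, and
$$\operatorname{Tr}(Z_1Z_0)=\|Z_1\|^2+\operatorname{Tr}(Z_1-Z_0).$$
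Since $\mathbb EVV^\top-\mathrm{Id}=vv^\top-Z_0$, applying (3) to $V$ and $-Z_1$ gives
$$\tfrac12\|Z_1\|^2+\operatorname{Tr}Z_1\le CD(V)+2\|v\|^2\le C'D(V).$$
Now condition on $U$, and then apply (3) to $U$ and $Z_1$:
$$m-\operatorname{Var}\langle U,V\rangle\le\mathbb E\,U^\top Z_0U\le\mathbb E\,U^\top Z_1U\le CD(U)+C'D(V).\qquad\square$$

Lemma 2 provides a code, together with a penalty that forces the agents to play a codeword. Put $\ell=2^{15}k^2$, $\delta=1/\ell$ and $\kappa=\delta^2/8$.

**Lemma 2.** There are a set $\mathcal C\subset\{\pm1\}^s$ of size $K$ and a function $\mathrm{pen}:[d]^k\times\{\pm1\}^k\to[-Cs^8,Cs^8]$ such that:

1. $\kappa s/2\le\log K\le2\kappa s$, and $|\langle z,z'\rangle|\le\delta s$ for distinct $z,z'\in\mathcal C$.
2. For $p_1,\dots,p_k\in\{\pm1\}^d$ and uniform $x\in[d]^k$, the mean of $\mathrm{pen}(x,p_1(x_1),\dots,p_k(x_k))$ is either $0$ or at least $1/2$.
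3. If this mean is $0$, all $p_j$ are equal and their first $s$ coordinates form a codeword. Every codeword arises in this way.

*Proof.* Take a prime $q\in(s,2s]$. Choose $m$ so that $K_0=2^sq^{-m}$ lies in $[e^{\kappa s},qe^{\kappa s})$. Let $\mathcal C$ consist of the sign vectors that satisfy $m$ uniformly random affine equations modulo $q$.

The membership events are pairwise independent, each with probability $q^{-m}$. Hence $K\in[K_0/2,2K_0]$ with probability $1-o(1)$. The expected number of pairs violating the inner product bound is at most $2K_0^2e^{-\delta^2s/2}=o(1)$. Fix equations for which part 1 holds.

Write each congruence as an integer equation with a quotient in $[-s-1,s]$, and encode the quotient by at most $2\log_2s$ signs. Since $m\le s/\log_2q$, this takes at most $2s$ extra signs. After clearing denominators, we obtain a system $\Gamma p=\gamma$ in $p\in\{\pm1\}^d$, with at most $s$ equations and integer entries of size $O(s^2)$. Its solutions project onto $\mathcal C$.

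With $w=\|\Gamma\|^2+1=O(s^6)$, define
$$\mathrm{pen}(x,a)=\langle da_1\Gamma e_{x_1}-\gamma,\ da_2\Gamma e_{x_2}-\gamma\rangle+w\sum_{j=2}^k\big(2d-2d^2a_1a_j\mathbf 1\{x_j=x_1\}\big).$$
Its mean is $\langle\Gamma p_1-\gamma,\Gamma p_2-\gamma\rangle+w\sum_j\|p_j-p_1\|^2$. This vanishes at a common solution. By polarization it is always at least $\frac12\|\Gamma p_1-\gamma\|^2+\sum_j\|p_j-p_1\|^2$, which proves parts 2 and 3. $\square$

A *repair* of $z\in\mathcal C$ is a vector $u=z-\frac1\ell\sum_{i=1}^\ell z_i$, where $z_1,\dots,z_\ell$ are distinct codewords. Every repair satisfies
$$\|u\|_\infty\le2,\qquad\|u-z\|^2\le2\delta s.\tag{5}$$
A *cost* is a finite sum $\Psi(u)=\sum_i\prod_{l=1}^{m_i}\langle w_{il},u\rangle^2$ with $1\le m_i\le k$. Its *mass* is $\sum_i\prod_l\|w_{il}\|^2$. Lemma 3 shows that almost every codeword has a cheap repair.

**Lemma 3.** For every $C_1$ there is $L=L(C_1,k)$ such that the following holds for all $b>0$. If $\Psi$ has mass at most $C_1b$, then all but $\ell K^{1/4}$ codewords have a repair $u$ with $\Psi(u)\le Lb$.

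*Proof.* Discard zero terms and put $\hat w=w/\|w\|$. By the AM–GM inequality,
$$\Psi(u)\le\Phi(u):=\sum_i\Big(\prod_l\|w_{il}\|^2\Big)\frac1{m_i}\sum_l\langle\hat w_{il},u\rangle^{2m_i}.$$
The function $\Phi$ is even and convex, and $\mathbb E\Phi(\mathbf g)\le(2k)^kC_1b$. The gauge $\rho$ of $\{\Phi\le b\}$ is a seminorm with $\rho\le1+\Phi/b$. By (4), there is a constant $t\ge1$ such that $\mathcal C$ splits into at most $K^{1/4}$ classes of $\rho$-diameter at most $2t$.

At most $\ell K^{1/4}$ codewords lie in classes with fewer than $\ell$ members. Any other codeword has a repair $u$ formed within its class. For that repair, $\rho(u)\le2t$ and so $\Phi(u)\le(2t)^{2k}b$. $\square$

**The hard games.** Put $\lambda=2\cdot3^kn\epsilon$ and $\eta=\lambda s^{k+9}$. Let $\mathcal T$ be the set of tensors $T\in\mathbb R^{[s]^k}$ with $\|T\|_\infty\le\lambda s^k$, extended by zero to $[d]^k$.

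In the game $G_T$, agents $j=1,\dots,k$ observe independent uniform $x_j\in[d]$, revealed digit by digit over the $H$ steps. Only the last action matters, and it is read as a sign $a_j$. Agent 1 receives a return $r\in\{\pm1\}$ with mean
$$\mu_T(x,a)=T(x)\,a_1\cdots a_k-\lambda s^k\,\mathrm{pen}(x,a).\tag{6}$$
All other returns are zero, and agents $j>k$ have constant observations. Our range of $\epsilon$ gives $\lambda\le s^{-2k-9}$, so $|\mu_T|\le\eta\le1/4$ for $T\in\mathcal T$.

Let $b=\lfloor\beta s/\lambda^2\rfloor$, where $\beta>0$ is a small constant chosen in Section 3. No other constant in this section depends on $\beta$, and $b\ge s^2$ for large $s$. Put $b_1=b$ and $b_j=bs^{j-2}$ for $j\ge2$. For the rest of this section, fix a deterministic protocol with
$$N\le bs^{k-1},\qquad B_j\le b_j\log s\quad(1\le j\le k).\tag{7}$$
We delete the bits of agents $j>k$, since the public history determines them. Because $\lambda s^{2k+8}\log(1/\lambda)\le1$, we have
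$$\eta N\log(d/\eta)\le b.\tag{8}$$

**Letters and checkpoints.** The *letter* of agent $j$ in episode $t$ is $x_{j,t}$ for $j\ge2$, and $(x_{1,t},r_t)$ for $j=1$. Let $Q$ make all letters independent and uniform. Their law $P_T$ in $G_T$ has density $\prod_t(1+r_t\mu_T(x_t,a_t))$ with respect to $Q$, where the product runs over the episodes played.

A node of the protocol tree is reached on a set $\mathcal A_1\times\dots\times\mathcal A_k$, where $\mathcal A_j$ constrains only the letters of agent $j$. Along the path to a fixed node, $a_{j,t}=\pi_{j,t}(x_{j,t})$, where $\pi_{j,t}\in\{\pm1\}^d$ depends only on that agent's earlier letters.

Let $e_x$ now denote the standard basis of $\mathbb R^s$, with $e_x=0$ for $x>s$. Define
$$X_{1,t}=r_ta_{1,t}e_{x_{1,t}},\qquad X_{j,t}=a_{j,t}e_{x_{j,t}}\quad(j\ge2).$$
Let $\bar X_{j,t}$ be the mean of $X_{j,t}$ when the current letter is uniform and the earlier ones are fixed. Then $\bar X_{1,t}=0$ and $\|\bar X_{j,t}\|^2\le1/s$.

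A *checkpoint of level $i$* is a node reached just after bit number $ib$. The root has level $0$. By (7), there are at most $s^k$ levels. Given a checkpoint with set $\mathcal R_0=\prod_j\mathcal A_j$, define
$$Y_{j,t}=\mathbb E_Q[X_{j,t}\mid\mathcal A_j,\ \text{earlier letters of agent }j]-\bar X_{j,t}.$$
This vector measures what the messages reveal about $X_{j,t}$. It is zero for episodes after the checkpoint. We associate two costs with the checkpoint:
$$\Psi(u)=\sum_t\Big[\prod_{i=2}^k\langle\bar X_{i,t},u\rangle^2+\sum_{j=2}^k\langle Y_{j,t},u\rangle^2\prod_{i=2}^{j-1}\langle\bar X_{i,t},u\rangle^2\Big],\qquad\Psi'(u)=\sum_t\langle Y_{1,t},u\rangle^2.\tag{9}$$
Given the public history, $\Psi$ depends only on the letters of agents $2,\dots,k$, and $\Psi'$ only on those of agent 1.

Lemma 4 bounds the masses of these costs. It is the source of the factor $\log M$ in the thresholds.

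**Lemma 4.** There is a constant $C_1$ such that, for every $T\in\mathcal T$, the following holds with $P_T$-probability at least $1-1/K$. For every checkpoint on the run, both costs, summed over the whole run, have mass at most $C_1b$.

*Proof.* Put $\theta=1/\log(2d)$. For $0\le y\le2d$,
$$1+(1-\theta)(y-1)-y^{1-\theta}\ \ge\ \frac{\theta}{2e}(y\log y-y+1)\ \ge\ c\,\frac{(y-1)^2}{d}.\tag{10}$$
The first inequality follows by comparing second derivatives. The second holds because $(y\log y-y+1)/(y-1)^2$ is decreasing.

Fix a checkpoint and an agent $j$. Under $Q(\cdot\mid\mathcal A_j)$, let $\nu_t$ be the law of its $t$-th letter given its earlier ones. Let $y_t$ be the density of $\nu_t$ with respect to the uniform law. Since $\|Y_{j,t}\|^2\le2\|\nu_t-\mathrm{unif}\|^2$, averaging (10) over a uniform letter gives
$$\mathbb E_{\nu_t}y_t^{-\theta}\le e^{-c\|Y_{j,t}\|^2}.$$
On $\mathcal A_j$ we have $\prod_ty_t=1/Q(\mathcal A_j)$. Iterating over $t$ therefore gives
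$$\mathbb E_Q\big[e^{c\sum_t\|Y_{j,t}\|^2}\mid\mathcal R_0\big]\le Q(\mathcal A_j)^{-\theta}.$$

Summing over the checkpoints of one level, we have $\sum Q(\mathcal R_0)/Q(\mathcal A_j)\le2^{B_j}$. Indeed, if agent $j$ sent fair coin flips, each of these mutually exclusive nodes would be reached with probability at least $2^{-B_j}\prod_{i\ne j}Q(\mathcal A_i)$. Hölder's inequality now gives
$$\sum Q(\mathcal R_0)Q(\mathcal A_j)^{-\theta}\le2^{\theta B_j}\le e^{b_j}.$$
So, at this level, $\sum_t\|Y_{j,t}\|^2>3b_j/c$ has $Q$-probability at most $e^{-2b}$.

By (8), $dP_T/dQ\le e^{\eta N}\le e^b$. The $P_T$-probability of a violation at any level or agent is thus at most $ks^ke^{-b}\le1/K$. Without a violation, $\Psi'$ has mass at most $Cb$, and $\Psi$ has mass at most
$$Ns^{-(k-1)}+C\sum_{j=2}^kb_js^{-(j-2)}\le C_1b.\qquad\square$$

Fix $L$ from Lemma 3 for this $C_1$. Proposition 1 is the main estimate. It holds for each transcript separately, so the direction $\Delta$ may be chosen after the protocol has run.

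**Proposition 1.** Fix a node and a checkpoint on its path, with set $\mathcal R_0$. Let $\mathcal R$ be a nonempty subset of the node's set that depends only on the episodes played so far. Suppose $\mathcal R$ is the product of an event about agent 1's letters and an event about the other letters.

Let $u,u'\in[-2,2]^s$ satisfy $\Psi(u),\Psi'(u')\le Lb$ throughout $\mathcal R$, with sums over the episodes played. Put $\Delta=u'\otimes u^{\otimes(k-1)}$. If $\|T\|_\infty\le\lambda s^k/2$ and $P_T(\mathcal R)\ge e^{-3b}Q(\mathcal R_0)$, then
$$P_{T-\lambda\Delta}(\mathcal R)\,P_{T+\lambda\Delta}(\mathcal R)\ \ge\ e^{-C_2\lambda^2b}\,P_T(\mathcal R)^2 .\tag{11}$$

*Proof.* For $|y|\le\lambda$, the tensor $T+y\Delta$ lies in $\mathcal T$. Define $f(y)=\log\big(Q(\mathcal R_0)/P_{T+y\Delta}(\mathcal R)\big)$. We first show that
$$f''(y)\le C_3\,(f(y)+C_4b).\tag{12}$$
This step uses only that the base tensor lies in $\mathcal T$, so it suffices to treat $y=0$.

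Put $g_{1,t}=\langle X_{1,t},u'\rangle/2$ and $g_{j,t}=\langle X_{j,t},u\rangle/2$ for $j\ge2$. Define $\bar g_{j,t}$ from $\bar X_{j,t}$ in the same way. All these numbers lie in $[-1,1]$. Given the letters, draw independent signs $U_t$ and $V_t$ with means $\prod_{j\ge2}g_{j,t}$ and $g_{1,t}$. Independently, put each episode in a set $J$ with probability $\eta$.

Write $\mu_t=\mu_T(x_t,a_t)$ and $\alpha=2^k/(1-\eta)$. The likelihood factor of episode $t$ under $T+y\Delta$ equals
$$\mathbb E\big[\mathbf 1_{t\in J}(1+r_t\mu_t/\eta)+\mathbf 1_{t\notin J}(1+\alpha yU_tV_t)\ \big|\ \text{letters}\big].$$
Start with letters drawn from $Q$, reweight the joint law by $\mathbf 1_{\mathcal R}\prod_{t\in J}(1+r_t\mu_t/\eta)$, and normalize. All expectations below refer to this law. Under it, the letters have law $P=P_T(\cdot\mid\mathcal R)$, and the conditional law of $(U,V)$ given the letters is unchanged. Moreover,
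$$\frac{P_{T+y\Delta}(\mathcal R)}{P_T(\mathcal R)}=\mathbb E\prod_{t\notin J}(1+\alpha yU_tV_t),\qquad f''(0)=\alpha^2\Big(\mathbb E|J^c|-\operatorname{Var}\sum_{t\notin J}U_tV_t\Big).$$

Let $\Xi=(J,(x_t,a_t,r_t)_{t\in J})$. Given $\Xi$, the factors indexed by $J$ are constant. Every remaining constraint concerns either agent 1 alone or the other agents alone. Thus $U$ and $V$ are independent given $\Xi$.

Given the letters, $t\in J$ has probability $(\eta+r_t\mu_t)/(1+r_t\mu_t)\le2\eta$. By (8), the entropy of $\Xi$ is therefore at most $C\eta N\log(d/\eta)\le Cb$. Conditioning on $\Xi$ raises $D$ by at most this entropy on average, and deleting coordinates does not raise it. The law of total variance and Lemma 1 give
$$f''(0)\le C\big(D(U)+D(V)+b\big).\tag{13}$$

Order the letters by episode, and within an episode from agent $k$ down to agent $1$. Put
$$\varepsilon_{j,t}=\mathbb E[g_{j,t}\mid\text{all preceding letters}]-\bar g_{j,t}.$$
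Omitting the index $t$, we have
$$\prod_{j=2}^kg_j=\prod_{j=2}^k\bar g_j+\sum_{j=2}^k\Big(\prod_{i=2}^{j-1}\bar g_i\Big)(g_j-\bar g_j)\prod_{i>j}g_i .$$
The $\bar g_i$ are known before the episode, and the $g_i$ with $i>j$ are known before letter $j$. Earlier signs are randomized functions of earlier episodes. In (2), we may therefore condition on the letters of earlier episodes, which only enlarges the bound. Using Jensen's inequality and $\bar g_{1,t}=0$, we obtain
$$D(U)+D(V)\le C\,\mathbb E\sum_t\Big[\prod_{j=2}^k\bar g_{j,t}^2+\sum_{j=2}^k\varepsilon_{j,t}^2\prod_{i=2}^{j-1}\bar g_{i,t}^2+\varepsilon_{1,t}^2\Big].\tag{14}$$

Under $Q_0=Q(\cdot\mid\mathcal R_0)$, the agents' letters are independent across agents. If $P$ were replaced by $Q_0$, then $\varepsilon_{j,t}$ would equal $\langle Y_{j,t},u\rangle/2$, with $u'$ in place of $u$ for $j=1$. By Pinsker's inequality and the chain rule, the expected sum of squared errors in this replacement is at most
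$$2\,\mathrm{KL}(P\|Q_0)\le2(f(0)+\eta N).$$
Hence (14) is at most $C\big(\mathbb E[\Psi(u)+\Psi'(u')]+f(0)+\eta N\big)$. Together with (8) and (13), this proves (12).

Finally, put $h(y)=f(y)+f(-y)+2C_4b$. Then $h''\le C_3h$ and $h'(0)=0$, so variation of constants gives $h(\lambda)\le h(0)\cosh(\sqrt{C_3}\lambda)$. Since $f(0)\le3b$, we get $h(\lambda)-h(0)\le C_2\lambda^2b$, which is (11). $\square$

## 3 PROOF OF THEOREMS

**Proof of Theorem 1.** For a local trajectory $(o,a)$, let $\chi_{o,a}(\pi_j)$ indicate that $\pi_j$ takes the actions $a$ along the observations $o$. Let $\mathcal F$ be the span of these functions, so that $\dim\mathcal F\le MA^H$. Summing over joint trajectories gives
$$F_i(\pi)=\sum_{o,a}c_i(o,a)\prod_j\chi_{o_j,a_j}(\pi_j).\tag{15}$$
Here $c_i(o,a)$ is the mean of $R_i\mathbf 1\{\text{the observations are }o\}$ when the fixed action sequence $a$ is played.

Take a basis $(f_l)$ of $\mathcal F$ that is orthonormal under a uniformly random local policy $\tilde\pi$. Put $\mathsf K(\pi,\tilde\pi)=\sum_lf_l(\pi)f_l(\tilde\pi)$. Local policies form a group under pointwise addition modulo $A$, and $\mathcal F$ is translation invariant. Therefore $\mathsf K(\pi,\pi)=\dim\mathcal F$ for every $\pi$, and
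$$\mathbb E\,\mathsf K(\pi,\tilde\pi)f(\tilde\pi)=f(\pi)\ \ (f\in\mathcal F),\qquad|\mathsf K|\le MA^H,\qquad\mathbb E\,\mathsf K(\pi,\tilde\pi)^2\le MA^H .$$

In each episode, the agents play independent uniform policies $\tilde\pi_j$ drawn from public randomness. At the end, agents $j>k$ upload their observations and their returns, rounded without bias to $\pm1$. This takes $O(\log M)$ bits per episode.

Agent $i$ evaluates $F_i$ if $i\le k$, and agent 1 evaluates the remaining $F_i$ from the rounded returns. Let $I$ be $[k]$ with the evaluator removed. From one episode, the evaluator can compute
$$\hat F_i(\pi)=R_i\prod_{j\in I}\mathsf K(\pi_j,\tilde\pi_j)\prod_{j\notin I}A^H\chi_{o_j,a_j}(\pi_j).$$
Since $\mathbb E\chi_{o,a}(\tilde\pi_j)=A^{-H}$, the expansion (15) shows that this estimate is unbiased. The last product has conditional mean $1$ given $(\tilde\pi_j)_{j\in I}$. Hence both $|\hat F_i|$ and $\mathbb E\hat F_i^2$ are at most $A^{nH}M^{k-1}$.

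There are at most $A^{2nM}$ joint policies. By Bernstein's inequality and a union bound, the averages over $CM^k/\epsilon^2$ episodes are all within $\epsilon/4$ of their means with probability at least $2/3$.

On this event, each evaluator's share of the estimate of $F$ lies in the sup-norm ball of radius $2$ in $\mathcal F^{\otimes n}$. The evaluator uploads the nearest point of an $\epsilon/(4n)$-net of that ball, using $O((MA^H)^n\log(n/\epsilon))$ bits. The uploaded shares sum to a function within $\epsilon/2$ of $F$, and its maximizer is $\epsilon$-optimal. $\square$

**Proof of Theorem 2.** The case $k=1$ is the usual statistical bound. Let agent 1 see a uniform $x\in[M]$ and receive a sign with mean $8n\epsilon\,a_1z_x$, where $z\in\{\pm1\}^M$ is uniform. All other returns are zero. An $\epsilon$-accurate protocol gets at most a fraction $1/16+1/3<0.4$ of the signs wrong in expectation. Flipping one sign changes the law of the complete record by $O(n^2\epsilon^2N/M)$ in KL divergence. Assouad's lemma then gives $N\ge cM/\epsilon^2$.

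Now let $k\ge2$, and choose $\beta$ so that $C_2\beta\le\kappa/32$. If the conclusion fails for a sufficiently small $c$, some $\epsilon$-accurate protocol satisfies (7). We derive a contradiction in four steps.

*Step 1: plant a codeword in noise.* Draw $z$ uniformly from $\mathcal C$. Let $W\in\mathbb R^{[s]^k}$ have independent standard Gaussian entries, and put
$$T=\lambda z^{\otimes k}+\sigma W,\qquad\sigma^2=\frac{\lambda^2s^k}{256\log K}.$$
Call $T$ *typical for $z$* if
$$\|T\|_\infty\le\lambda s^k/8\qquad\text{and}\qquad\max_{p\in\mathcal C}\sigma|\langle W,p^{\otimes k}\rangle|\le\lambda s^k/8 .$$
Gaussian tail bounds show that this has probability $1-o(1)$.

For typical $T$, Lemma 2 and (6) bound the mean return of agent 1 as follows.

- It is negative if the mean penalty is nonzero.
- It is at least $\frac78 3^{-k}\lambda$ for a penalty-free policy with codeword $z$.
- It is at most $(\delta+\frac18)3^{-k}\lambda$ for a penalty-free policy with any other codeword.

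Since $n\epsilon=\frac12 3^{-k}\lambda$, every $\epsilon$-optimal policy has codeword $z$. Say that the protocol *outputs $z$* if the first $s$ coordinates of agent 1's final policy equal $z$. By averaging, we can fix all protocol randomness so that, with probability at least $0.6$, $T$ is typical and the output is $z$.

*Step 2: monitor the run.* For each $z$ we define a stopped version of the protocol, used only in the analysis. Its state consists of the episodes counted so far and a reference checkpoint. The state is *safe* if $z$ has repairs $u,u'$ with $\Psi(u),\Psi'(u')\le Lb$. The initial state, with no episodes and the root checkpoint, is safe.

Just before an episode, we add it to the count. This is possible because its vectors $\bar X_{j,t}$ are already determined. On reaching a checkpoint, we make it the reference. If either update would make the state unsafe, we halt without making that update.

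When the run halts or finishes, we record a leaf $\tau$ with the following contents:

- the current node and the reference checkpoint;
- which of the two cost tests failed or, if the run finished, whether it output $z$;
- the first repairs $u,u'$, in a fixed order, that certify the last safe state.

Every test and choice depends either on agent 1's letters alone or on the other letters alone. Hence the set $\mathcal R_\tau$ leading to $\tau$ has the product form required in Proposition 1, and the cost bounds hold throughout it. Write $\mathcal R_0(\tau)$ for the set of its reference checkpoint and $\Delta_\tau=u'\otimes u^{\otimes(k-1)}$. By (5),
$$\|z^{\otimes k}-\Delta_\tau\|^2\le\big((1+\sqrt{2\delta})^k-1\big)^2s^k\le8k^2\delta s^k.\tag{16}$$

At most $b$ bits follow the reference checkpoint. So at most $8\cdot2^{b+1}(N+1)K^{2\ell}\le e^{2b}$ leaves share a given reference. For every $T\in\mathcal T$, the leaves that violate
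$$P_T(\mathcal R_\tau)\ge e^{-3b}Q(\mathcal R_0(\tau))\tag{17}$$
therefore have total probability at most $s^ke^{-b}=o(1)$.

Let $E_z$ be the event that the monitored run halts or outputs $z$. It occurs whenever the original run outputs $z$. Call $(T,\tau)$ *good* if $T$ is typical for $z$, $\tau$ belongs to $E_z$, and (17) holds. Let $p_z$ be the probability of a good pair when $z$ is planted. Step 1 gives
$$\frac1K\sum_zp_z\ge\frac12.\tag{18}$$

*Step 3: each run singles out few codewords.* Fix a run of the original protocol on which the conclusion of Lemma 4 holds. At each checkpoint, apply Lemma 3 to both costs, summed over the whole run. A repair that is cheap for the whole run is cheap for every initial part of it. Thus $E_z$ occurs for at most $1+2s^k\ell K^{1/4}$ codewords $z$. For every $T\in\mathcal T$, it follows that
$$\frac1K\sum_zP_T(E_z)\le\frac{2+2s^k\ell K^{1/4}}{K}\le K^{-1/2}.$$

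Set $P_T=0$ for $T\notin\mathcal T$, and let $\varphi$ be the density of $\sigma W$. Define $q_z=\int\varphi(T)P_T(E_z)\,dT$. Then
$$\frac1K\sum_zq_z\le K^{-1/2}.\tag{19}$$

*Step 4: compare three planted strengths.* Fix $z$. For $i=0,1,2$, put
$$m_i(T,\tau)=\varphi(T-i\lambda z^{\otimes k})\,P_T(\mathcal R_\tau).$$
Each $m_i$ has total mass at most $1$. The Gaussian density satisfies $\varphi(w+v)\varphi(w-v)=\varphi(w)^2e^{-\|v\|^2/\sigma^2}$. We use this with $w=T-\lambda z^{\otimes k}$ and $v=\lambda(z^{\otimes k}-\Delta_\tau)$. By (16) and the choice of $\beta$,
$$\|v\|^2/\sigma^2\le2^{11}k^2\delta\log K=\tfrac1{16}\log K,\qquad C_2\lambda^2b\le\tfrac1{16}\log K.$$
For every good pair, Proposition 1 now gives
$$m_1(T,\tau)^2\le K^{1/8}\,m_0(T-\lambda\Delta_\tau,\tau)\,m_2(T+\lambda\Delta_\tau,\tau).$$

Take square roots, integrate and sum over the good pairs, and apply Cauchy–Schwarz. For fixed $\tau$ the shifts are translations, so they preserve Lebesgue measure. We obtain $p_z\le K^{1/16}\sqrt{q_z}$. Averaging over $z$ and using (18) and (19) gives
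$$\tfrac12\le K^{1/16-1/4},$$
which is false for large $s$. $\square$

The cost (9) explains the staircase. An agent that keeps its observation private multiplies the usable information in an episode by about $1/M$. Removing that factor takes order $\log M$ bits in that episode. Agent $j$ therefore changes the exponent only if it can reveal about $M^{j-1}/\epsilon^2$ episodes. The Gaussian noise stops the team from amplifying partial knowledge of the policy through adaptive exploration.

## 4 EXTENDED RELATED WORK

**Federated RL.** When clients sample separate copies of an environment, little communication is needed. Salgia & Chi (2024) attain near-optimal sample complexity for federated Q-learning with a bit cost that is polylogarithmic in $1/\epsilon$. They also prove a converse for a class of intermittently communicating algorithms. Liang et al. (2026) obtain logarithmic communication with linear function approximation. Amani et al. (2023) give bit lower bounds for distributed contextual bandits that do not grow with the number of rounds. In these settings each client holds complete samples. In federated MARL every episode is split among the clients, and Theorem 2 shows that this rules out comparable savings.

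**Cooperative MARL.** Chen et al. (2021), Xu et al. (2023) and Zhang et al. (2024) prove convergence to stationary points for specific federated methods. Xiong & Singh (2026) give upper bounds on communication rounds for cooperative learning. To our knowledge, matching bounds on episodes as a function of upload budgets have not been published for this model. The estimator in Theorem 1 combines standard ideas: trajectory reuse (Kearns et al., 1999), the sequence form (Koller et al., 1994), and linear estimation under a uniform design.

**Communication lower bounds.** The closest result is that of Hadar et al. (2019): estimating one correlation to accuracy $\epsilon$ takes $\Theta(1/\epsilon^2)$ bits, even with unlimited samples. Their parties receive data passively. Our agents can evaluate any fixed policy with $O(\log(1/\epsilon))$ bits by playing it, so episodes and bits must be bounded together.

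Several steps build on earlier ideas. Inequality (11) is a multiplicative relative of the three-distribution rectangle inequality of Chakrabarti & Regev (2012). Lemma 1 is in the spirit of the second-moment proof of that inequality by Vidick (2012). Handling a nonzero base correlation through auxiliary randomness resembles the local bound of Hadar et al. The prior in Step 1 is a spiked tensor (Richard & Montanari, 2014). The new elements are the curvature bound under adaptive actions and unequal budgets, and its combination with code repairs and a stopped change of measure.

## 5 BASELINE METHODS

**Federated IPPO, FMARL and FMRL-LA** fit the model of Section 1 when they communicate between episodes. Suppose each agent's total upload, including parameters, critic values and selection flags, is at most $cM\log M/\epsilon^2$ bits. In the range of Theorem 2, the method then needs $\Omega(M^n/\epsilon^2)$ episodes on some game. This holds for any local optimizer, update schedule and aggregation weights. The hard games have an optimal policy shared by all agents, so parameter sharing does not avoid the bound. Existing convergence guarantees are consistent with it: they concern stationarity and assume that each client can sample a gradient of its own objective.

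**Centralized training** on uploaded trajectories needs $\Theta(M/\epsilon^2)$ episodes and uses $O(M\log M/\epsilon^2)$ bits per agent. Under equal budgets, Corollary 1 shows that this bit cost is optimal up to a constant among all methods that use $o(M^n/\epsilon^2)$ episodes.

**Methods with additional channels** are outside the scope of Theorem 2. These include messages sent within an episode, as in RIAL and DIAL, and a team reward shown to every agent for free.

## REFERENCES

- S. Amani, T. Lattimore, A. György, L. F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- T. Chen, K. Zhang, G. B. Giannakis, T. Başar. Communication-efficient policy gradient methods for distributed reinforcement learning. *IEEE Trans. Control Netw. Syst.*, 2021.
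- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- D. Koller, N. Megiddo, B. von Stengel. Fast algorithms for finding randomized strategies in game trees. STOC, 1994.
- Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
- A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.
- E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS, 2014.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- S. Salgia, Y. Chi. The sample-communication complexity trade-off in federated Q-learning. NeurIPS, 2024.
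- T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.
- N. Xiong, A. Singh. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.
- X. Xu, R. Li, Z. Zhao, H. Zhang. The gradient convergence bound of federated multi-agent reinforcement learning with efficient communication. *IEEE Trans. Wireless Commun.*, 2023.
- Y. Zhang et al. Towards cost-efficient federated multi-agent RL with learnable aggregation. PAKDD, 2024.
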